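\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\bc}{bc}
\DeclareMathOperator{\op}{op}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\re}{Re}

\title{When Is the Best Low-Rank Approximation of a\\ Block Circulant Tensor Tubal?}
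\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Hot-SVD of a tubal tensor is the HOSVD of an associated block circulant tensor. We ask whether best approximations respect this correspondence: can an unstructured tensor of low rank approximate a block circulant tensor better than every block circulant tensor with the same rank bounds? We work over $\C$, with a transform that is a multiple of a unitary matrix, and the ranks may be shared unevenly among the frequencies. For the Tucker format the answer is no, for every order and every multilinear rank. In fact, arbitrary Tucker factors can be rounded to tubal ones without increasing the error. We then settle the question for all tree formats. Block circulant best approximations always exist if and only if a three-neighbor bootstrap percolation fills the tree. Thus they always exist for the tensor train format, whereas every binary hierarchical Tucker format of order at least four has a counterexample. The results rest on corresponding statements for orthogonal direct sums of real or complex tensors.
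\end{abstract}

\section{Introduction}

The t-product \cite{KM} and its transform-based generalizations \cite{KKA} treat a third-order tensor as a matrix of tubes. A tubal matrix acts through a block circulant matrix, and its t-SVD is the SVD of that matrix. This gives the t-SVD two kinds of optimality. First, its truncations are best approximations among tubal matrices \cite{KM,KHAN}. Second, if the largest singular values over all frequencies are kept, the result is a best approximation of the block circulant matrix among \emph{all} matrices of that rank. The tubal structure therefore costs nothing.

Wang and Yang \cite{WY} developed Hot-SVD, the tubal version of HOSVD \cite{DDV}; see also \cite{LM}. For a tubal tensor of order $N$ they proved that its truncations are within a factor $\sqrt N$ of the best tubal Tucker approximation. Later work has determined the transforms and algebras that admit an Eckart--Young theorem \cite{Mor,HK}, and has extended the quasi-optimality bounds to tubal tensor trains \cite{ALPC} and tree networks \cite{HK}. These results concern the first kind of optimality, since the competitor is itself built from tubal factors.

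This paper studies the second kind. A tubal tensor $\cA$ of order $N$ has a block circulant tensor $\bc(\cA)$, an ordinary tensor of order $N$, and Hot-SVD is the HOSVD of $\bc(\cA)$. Our question is the following.
\begin{quote}
\emph{Does $\bc(\cA)$ have a best low-rank approximation that is again block circulant?}
\end{quote}
For $N\ge3$ singular vectors cannot decide this, because the truncated HOSVD is not optimal. Averaging over the symmetries does not help either, because it increases the ranks.

We give a complete answer for tree formats, over $\C$ and for transforms that are multiples of unitary matrices. For the Tucker format the answer is yes (Theorem~\ref{thm:tucker}). The optimal error is found by sharing the ranks among the frequencies, in general unevenly, and approximating each frequency separately. For almost every $\cA$ the block circulant optimum is the only one. For a general tree the answer depends on its shape (Theorem~\ref{thm:tree}). Declare the leaves active, together with the nodes that carry a leaf with no rank bound, and repeatedly activate any node with at least three active neighbors. The answer is yes for all tensors and ranks exactly when the whole tree becomes active. This includes the tensor train format \cite{Os}, and it excludes every binary hierarchical Tucker format \cite{HKu,Gr} with $N\ge4$.

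In the transform domain our question is about orthogonal direct sums, and several special cases are known. The matrix case follows from the SVD. The case of multilinear rank $(1,\dots,1)$ is the familiar fact that the spectral norm of a direct sum is the largest spectral norm of a summand. Direct sums of scalars are the orthogonally decomposable tensors, whose low-rank approximation is well understood \cite{ZG,Ri}. The closest work we know is that of Eld\'en and Dehghan \cite{ED}, who show that best rank-$(2,2,\lambda)$ approximations, $\lambda\le3$, reveal certain reducibility patterns in tensors of adjacency matrices. Inheritance of structure has also been studied for symmetric \cite{Ba,Fr} and antisymmetric \cite{BK} tensors. We know of no earlier result for arbitrary summands and arbitrary multilinear ranks, or of a classification of formats. For CP rank, additivity already fails for exact decompositions \cite{Sh}. In tree formats the exact ranks are additive, so the failures found here arise only in approximation.

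Section~\ref{sec:pre} fixes notation, and Section~\ref{sec:bc} introduces the block circulant tensor. The Tucker format is treated in Section~\ref{sec:tucker} and general trees in Section~\ref{sec:tree}. Section~\ref{sec:comp} discusses computational cost, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

We use the tubal notation of \cite{KKA,WY}. Throughout, $L=cW$, where $c\in\C$ is non-zero and $W\in\C^{p\times p}$ is unitary. All norms are Frobenius norms, and $[N]=\{1,\dots,N\}$.

\begin{definition}[\cite{KKA,WY}]
The ring $\C_p$ of tubal scalars is $\C^p$ with the product $\mathbf a*\mathbf b=L^{-1}(L\mathbf a\odot L\mathbf b)$, where $\odot$ is the entrywise product. A tubal tensor of order $N$ is an array $\cA\in\C_p^{I_1\times\cdots\times I_N}$. Applying $L$ to each entry and taking the $k$-th component gives the slice $\widehat\cA_k\in\C^{I_1\times\cdots\times I_N}$. For a tubal matrix $\cU\in\C_p^{J\times I_n}$, the product $\cA*_n\cU$ is the tubal tensor with slices $\widehat\cA_k\times_n\widehat\cU_k$. The multi-rank of $\cU$ is $(\rank\widehat\cU_1,\dots,\rank\widehat\cU_p)$.
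\end{definition}

The Hermitian transpose $\cU^H$ has slices $\widehat\cU_k^H$, and the small-t transpose $\cU^t$ of \cite{WY} has slices $\widehat\cU_k^T$. In the Hot-SVD $\cA=\mathcal S*_1\cU_1\cdots*_N\cU_N$, the $k$-th slice of $\cU_n$ consists of left singular vectors of the mode-$n$ unfolding of $\widehat\cA_k$.

Next let $V_1,\dots,V_N$ be finite-dimensional inner product spaces, all real or all complex. For $S\subseteq[N]$ put $V_S=\bigotimes_{n\in S}V_n$. For $X\in V_{[N]}$, let $\col_S(X)$ be the smallest subspace $E\subseteq V_S$ with $X\in E\otimes V_{[N]\setminus S}$. It is the column space of the unfolding of $X$ with row modes $S$, and its dimension is denoted by $\rank_S(X)$. The multilinear rank of $X$ is $(\rank_{\{n\}}(X))_{n\in[N]}$. We write $P_E$ for the orthogonal projection onto $E$, acting as the identity on any other modes.

\begin{definition}
A grading of $V_n$ is an orthogonal decomposition $V_n=V_n^1\oplus\cdots\oplus V_n^p$. Given gradings, put $V_S^k=\bigotimes_{n\in S}V_n^k$. A tensor $T$ is block diagonal if $T=T_1+\cdots+T_p$ with $T_k\in V_{[N]}^k$. A subspace $E\subseteq V_S$ is split if $E=\bigoplus_k(E\cap V_S^k)$.
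\end{definition}

If $T$ is block diagonal and $S$ is a non-empty proper subset of $[N]$, the corresponding unfolding is a block diagonal matrix, apart from zero rows and columns. Hence
\begin{equation}\label{eq:col}
\col_S(T)=\col_S(T_1)\oplus\cdots\oplus\col_S(T_p),
\end{equation}
which is a split subspace. Also, if $E\subseteq V_S$ is split, then $P_E$ maps each $V_S^k$ into itself, so $P_ET$ is block diagonal.

\section{The Block Circulant Tensor of a Tubal Tensor}\label{sec:bc}

Let $w_1,\dots,w_p$ be the columns of $W^H$. We identify the tubal vectors of length $I_n$ with the elements of $V_n=\C^{I_n}\otimes\C^p$, and grade this space by $V_n^k=\C^{I_n}\otimes w_k$. Multiplication of tubal vectors by a tubal matrix $\cU$ is then the linear map
\[
\op(\cU)=\sum_{k=1}^p\widehat\cU_k\otimes w_kw_k^H .
\]

\begin{definition}
The block circulant tensor of $\cA\in\C_p^{I_1\times\cdots\times I_N}$ is the tensor $\bc(\cA)\in\C^{pI_1\times\cdots\times pI_N}$ with entries
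\[
\bc(\cA)\bigl((i_1,s_1),\dots,(i_N,s_N)\bigr)=\sum_{k=1}^p\widehat\cA_k(i_1,\dots,i_N)\,w_k(s_1)\cdots w_k(s_N).
\]
Tensors of this form are called block circulant.
\end{definition}

If $L$ is the DFT and tube positions are counted modulo $p$, Fourier inversion turns the right-hand side into
\[
p^{1-N/2}\,\cA(i_1,\dots,i_N)^{(s_1+\cdots+s_N)} ,
\]
where the superscript is the position in the tube. Up to scaling, each tube is thus replaced by the anti-circulant tensor that it generates; see \cite{DQW,RE} for such tensors and their diagonalization. For $N=2$ we obtain the block circulant matrix of \cite{KM}, up to permutations of rows and columns. Our ordering makes the small-t transpose an ordinary transpose: $\bc(\cA^t)=\bc(\cA)^T$.

\begin{proposition}\label{prop:bc}
Let $N\ge2$.

{\rm(i)} The map $\bc$ is a linear bijection onto the block diagonal tensors, and $\|\bc(\cA)\|=|c|\,\|\cA\|$.

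{\rm(ii)} $\bc(\cA*_n\cU)=\bc(\cA)\times_n\op(\cU)$.

{\rm(iii)} $\rank_S(\bc(\cA))=\sum_k\rank_S(\widehat\cA_k)$ for every non-empty proper subset $S$ of $[N]$.
\end{proposition}

\begin{proof}
The $k$-th term of $\bc(\cA)$ is the image of $\widehat\cA_k$ under the isometries $z\mapsto z\otimes w_k$ from $\C^{I_n}$ onto $V_n^k$. Together with $\sum_k\|\widehat\cA_k\|^2=|c|^2\|\cA\|^2$, this gives (i). Part (ii) follows from $\op(\cU)(z\otimes w_k)=\widehat\cU_kz\otimes w_k$, and (iii) follows from \eqref{eq:col}.
\end{proof}

In particular, as $z$ runs over the columns of the $k$-th slice of the Hot-SVD factor $\cU_n$ and $k$ runs over $[p]$, the vectors $z\otimes w_k$ form a basis of left singular vectors of the mode-$n$ unfolding of $\bc(\cA)$. In this sense Hot-SVD is the HOSVD of $\bc(\cA)$.

\section{Best Tucker Approximation of Block Circulant Tensors}\label{sec:tucker}

We first consider gradings with two parts, written $V=V^+\oplus V^-$. Our plan is to round an arbitrary subspace to a split subspace of the same dimension. The rounding combines two classical devices: the CS decomposition (see \cite{PW}), and the use of one common threshold, as in the Lov\'asz extension \cite{Lo}.

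Let $E\subseteq V$ have dimension $r$. Choose an orthonormal basis $z_1,\dots,z_r$ of eigenvectors of $P_EP_{V^+}|_E$, with eigenvalues $x_i\in[0,1]$. The vectors $P_{V^+}z_i$ are pairwise orthogonal, and so are the vectors $P_{V^-}z_i$. Therefore
\begin{equation}\label{eq:cs}
z_i=\sqrt{x_i}\,a_i+\sqrt{1-x_i}\,b_i,
\end{equation}
where $\{a_i:x_i>0\}\subset V^+$ and $\{b_i:x_i<1\}\subset V^-$ are orthonormal. We set the remaining $a_i$ and $b_i$ to zero.

\begin{definition}
For $0<\tau<1$, the rounding of $E$ at $\tau$ is
\[
E(\tau)=\spn\bigl(\{a_i:x_i>\tau\}\cup\{b_i:x_i\le\tau\}\bigr).
\]
\end{definition}

The subspace $E(\tau)$ is split and has dimension $r$. If $E$ is split, then every $x_i$ is $0$ or $1$, and $E(\tau)=E$.

\begin{proposition}\label{prop:scalar}
Let $x_1,\dots,x_m\in[0,1]$. Suppose that $m\ge3$, or that some $x_n$ is $0$ or $1$. Then for all vectors $f,g$ of an inner product space,
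\[
\Bigl\|\prod_n\sqrt{x_n}\;f+\prod_n\sqrt{1-x_n}\;g\Bigr\|^2\le\bigl(\min_nx_n\bigr)\|f\|^2+\bigl(1-\max_nx_n\bigr)\|g\|^2 .
\]
\end{proposition}

\begin{proof}
If some $x_n$ is $0$ or $1$, one product vanishes and the other is at most its smallest factor. Otherwise $m\ge3$, and we may assume $x_1\le x_2\le\cdots\le x_m$. Since the index $2$ differs from both $1$ and $m$, we have $\prod_nx_n\le x_1x_2$ and $\prod_n(1-x_n)\le(1-x_2)(1-x_m)$. The left-hand side is thus at most
\[
\Bigl(\sqrt{x_2}\cdot\sqrt{x_1}\,\|f\|+\sqrt{1-x_2}\cdot\sqrt{1-x_m}\,\|g\|\Bigr)^2\le x_1\|f\|^2+(1-x_m)\|g\|^2
\]
by the Cauchy--Schwarz inequality.
\end{proof}

The next proposition allows an additional mode $V_0$ that is neither graded nor compressed. It will be needed for trees.

\begin{proposition}[Rounding]\label{prop:round}
Let $V_1,\dots,V_m$ be graded, let $V_0$ be any finite-dimensional inner product space, and let $T=\sum_{k=1}^pT_k$ with $T_k\in V_1^k\otimes\cdots\otimes V_m^k\otimes V_0$. Let $E_n\subseteq V_n$ be subspaces. Suppose that $m\ge3$, or that some $E_n$ is split. Then there are split subspaces $F_n\subseteq V_n$ with $\dim F_n=\dim E_n$ and
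\[
\|P_{F_1}\cdots P_{F_m}T\|\ge\|P_{E_1}\cdots P_{E_m}T\| .
\]
\end{proposition}

\begin{proof}
We use induction on $p$, the case $p=1$ being trivial. Put $V_n^+=V_n^1$ and $V_n^-=\bigoplus_{k>1}V_n^k$, and put $T^+=T_1$ and $T^-=T-T_1$. Choose a basis \eqref{eq:cs} of each $E_n$, with data $z_{n,i}$, $x_{n,i}$, $a_{n,i}$, $b_{n,i}$. For $\mathbf i=(i_1,\dots,i_m)$, let $f_{\mathbf i}\in V_0$ be the partial inner product of $T^+$ with $\bigotimes_na_{n,i_n}$. Let $g_{\mathbf i}\in V_0$ be that of $T^-$ with $\bigotimes_nb_{n,i_n}$. Expanding in the orthonormal basis $\bigotimes_nz_{n,i_n}$ gives
\[
\|P_{E_1}\cdots P_{E_m}T\|^2=\sum_{\mathbf i}\Bigl\|\prod_n\sqrt{x_{n,i_n}}\;f_{\mathbf i}+\prod_n\sqrt{1-x_{n,i_n}}\;g_{\mathbf i}\Bigr\|^2 .
\]
Now round all the subspaces at the same $\tau$. In the rounded basis, the $\mathbf i$-th coefficient of $T$ is $f_{\mathbf i}$ if $\tau<\min_nx_{n,i_n}$, is $g_{\mathbf i}$ if $\tau\ge\max_nx_{n,i_n}$, and is zero otherwise. Hence
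\[
\int_0^1\|P_{E_1(\tau)}\cdots P_{E_m(\tau)}T\|^2\,d\tau=\sum_{\mathbf i}\Bigl[\bigl(\min_nx_{n,i_n}\bigr)\|f_{\mathbf i}\|^2+\bigl(1-\max_nx_{n,i_n}\bigr)\|g_{\mathbf i}\|^2\Bigr].
\]
By Proposition~\ref{prop:scalar}, the second sum dominates the first term by term. So for some $\tau$ the rounding does not decrease the norm.

For this $\tau$ write $E_n(\tau)=E_n^+\oplus E_n^-$ with $E_n^\pm\subseteq V_n^\pm$. Then
\[
\|P_{E_1(\tau)}\cdots P_{E_m(\tau)}T\|^2=\|P_{E_1^+}\cdots P_{E_m^+}T^+\|^2+\|P_{E_1^-}\cdots P_{E_m^-}T^-\|^2 .
\]
If $E_n$ was split, then $E_n^-$ is split for the grading of $V_n^-$. We may therefore apply the induction hypothesis to $T^-$ and the $E_n^-$, obtaining split subspaces $F_n^-$. Take $F_n=E_n^+\oplus F_n^-$.
\end{proof}

For $R=(R_1,\dots,R_N)$, let $\err(T;R)$ be the distance from $T$ to the closed set of all tensors of multilinear rank at most $R$.

\begin{theorem}[Best Tucker approximations can be chosen tubal]\label{thm:tucker}
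Let $L=cW$, $N\ge3$, $\cA\in\C_p^{I_1\times\cdots\times I_N}$, and $0\le R_n\le pI_n$.

{\rm(i)} Among all complex tensors of multilinear rank at most $R$, the tensor $\bc(\cA)$ has a best approximation of the form
\[
\bc(\cA*_1\cP_1\cdots*_N\cP_N),
\]
where $\cP_n=\cP_n^H=\cP_n*\cP_n$ and the entries of the multi-rank of $\cP_n$ sum to $R_n$.

{\rm(ii)} We have
\begin{equation}\label{eq:add}
\err(\bc(\cA);R)^2=\min\sum_{k=1}^p\err(\widehat\cA_k;r^k)^2,
\end{equation}
where the minimum is over integer vectors with $r^1+\cdots+r^p=R$ and $0\le r_n^k\le I_n$.

{\rm(iii)} For Lebesgue almost every $\cA$, the best approximation is unique, and hence block circulant.
\end{theorem}

\begin{proof}
Put $T=\bc(\cA)$. The tensors of multilinear rank at most $R$ form the union of the spaces $E_1\otimes\cdots\otimes E_N$ with $\dim E_n=R_n$. So the best approximations are the tensors $P_{E_1}\cdots P_{E_N}T$ of largest norm. By Proposition~\ref{prop:round} with $V_0=\C$, the largest norm is attained by split subspaces $F_n=\bigoplus_kF_n^k\otimes w_k$, where $F_n^k\subseteq\C^{I_n}$. Let $\cP_n$ have slices $P_{F_n^k}$. Then $\op(\cP_n)=P_{F_n}$, and Proposition~\ref{prop:bc}(ii) gives (i).

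The $k$-th slice of this approximation has multilinear rank at most $r^k=(\dim F_n^k)_n$. This proves ``$\ge$'' in \eqref{eq:add}. Conversely, best approximations of the slices can be assembled into a competitor, by Proposition~\ref{prop:bc}(iii). This proves ``$\le$''.

For (iii), let $\Omega$ be the set of block circulant tensors with more than one best approximation. It is semialgebraic by the Tarski--Seidenberg theorem, so it suffices to show that it has empty interior in the space of block circulant tensors. Let $T\in\Omega$, and let $X$ be a block circulant best approximation. Then $X\ne T$. For $0<s<1$ the tensor $T_s=(1-s)T+sX$ is block circulant. The closed ball about $T_s$ of radius $\|T_s-X\|$ lies, except for the point $X$, in the open ball about $T$ of radius $\|T-X\|$. That open ball contains no competitor. Hence $T_s\notin\Omega$, and $T_s\to T$ as $s\to0$.
\end{proof}

\begin{remark}
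The benchmark in the error bounds of \cite{WY} uses the same ranks $(I_1',\dots,I_N')$ in every slice. It corresponds to one of the allocations in \eqref{eq:add} for $R_n=pI_n'$. Already for $N=2$ the best allocation need not be uniform. The theorem says that reallocating the ranks is the only advantage that unstructured factors can offer.
\end{remark}

\begin{remark}\label{rem:real}
Only block diagonality was used. Thus every orthogonal direct sum of real or complex tensors of order at least three, with summands of any sizes, has a block diagonal best Tucker approximation, and \eqref{eq:add} holds for it. In particular the theorem holds over $\R$ when $L$ is real, as for the orthogonal discrete cosine transform. For real data and the DFT one must allow complex approximations; see Example~\ref{ex:real}.
\end{remark}

\section{Best Approximation in Tree Formats}\label{sec:tree}

\begin{definition}
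A tree format $\T$ is a tree with leaves $1,\dots,N$, where $N\ge3$ and all inner nodes have degree at least three, together with a set of leaves called free. An edge is bounded unless it ends at a free leaf. It is an inner edge if it joins two inner nodes. For an edge $e$ put $\rank_e=\rank_S$, where $S$ is the set of leaves on either side of $e$. Given integers $R_e\ge0$, let
\[
\cM(\T,R)=\{X\in V_{[N]}:\rank_e(X)\le R_e\text{ for every bounded edge }e\}.
\]
\end{definition}

This set is closed and non-empty, so best approximations exist. The following process is bootstrap percolation \cite{CLR} with threshold three.

\begin{definition}
Initially the leaves and the neighbors of free leaves are active. A node becomes active when it has at least three active neighbors. The format percolates if every node eventually becomes active.
\end{definition}

The Tucker format is a star with no free leaves, and it percolates. In the tensor train format, the inner nodes form a path and each carries one of the free leaves $2,\dots,N-1$, so it percolates as well. In a binary hierarchical Tucker format, with the root suppressed, all inner nodes have degree three and no leaf is free. For $N\ge4$ no node is adjacent to three leaves, so no inner node ever becomes active.

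The three propositions of this section hold over both $\R$ and $\C$.

\begin{proposition}\label{prop:pos}
If $\T$ percolates, then for all gradings and all bounds $R$, every block diagonal tensor $T$ has a block diagonal best approximation in $\cM(\T,R)$.
\end{proposition}

\begin{proof}
We use induction on the number of inner nodes. Since $\T$ percolates, some inner node $\nu$ is adjacent to a free leaf or to at least three leaves. Deleting $\nu$ leaves branches with leaf sets $S_1,\dots,S_d$. Number them so that the leaves adjacent to $\nu$ are $S_j=\{j\}$ for $j\le m$.

Call $E\subseteq V_{S_j}$ admissible if the following holds for every bounded edge $e$ of the $j$-th branch, including the edge to $\nu$. If $S\subseteq S_j$ is the set of leaves that $e$ separates from $\nu$, then $E\subseteq F\otimes V_{S_j\setminus S}$ for some $F\subseteq V_S$ of dimension at most $R_e$. A product $E_1\otimes\cdots\otimes E_d$ of admissible subspaces lies in $\cM(\T,R)$. Conversely, any $X\in\cM(\T,R)$ lies in the product of the admissible subspaces $\col_{S_j}(X)$. So the best approximations are the tensors $P_{E_1}\cdots P_{E_d}T$ of largest norm with all $E_j$ admissible. It suffices to find such an optimal tuple in which every $E_j$ is split.

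Start with any optimal tuple, and take $E_j=V_j$ for each free leaf $j\le m$. Then $m\ge3$, or one of $E_1,\dots,E_m$ is split. Apply Proposition~\ref{prop:round} to $P_{E_{m+1}}\cdots P_{E_d}T$, with $E_{m+1}\otimes\cdots\otimes E_d$ as the additional mode. Dimensions are preserved, so we obtain an optimal tuple in which $E_1,\dots,E_m$ are split. If $\nu$ is the only inner node, we are done.

Now let $j>m$. Put $V_0=\bigotimes_{i\ne j}E_i$, and grade it through its split factor $E_1$:
\[
V_0^k=(E_1\cap V_1^k)\otimes\bigotimes_{i\ne1,j}E_i .
\]
Then $T'=P_{V_0}T$ is a block diagonal tensor with modes $S_j\cup\{0\}$. Let $\T'$ consist of the $j$-th branch together with $\nu$, now regarded as the non-free leaf $0$, and keep the same bounds. This format has fewer inner nodes. It percolates, since $\nu$ is active from the start and the nodes of the branch can be activated in the same order as in $\T$.

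By induction, $T'$ has a block diagonal best approximation $X'$ in the format $\T'$. The subspace $F_j=\col_{S_j}(X')$ is admissible, and it is split by \eqref{eq:col}. Since $P_{E_j}T'$ is a competitor in the format $\T'$,
\[
\|T'-P_{F_j}T'\|\le\|T'-X'\|\le\|T'-P_{E_j}T'\| .
\]
So the tuple remains optimal when $E_j$ is replaced by $F_j$. Doing this for $j=m+1,\dots,d$ in turn completes the proof.
\end{proof}

For the converse we first reduce to a problem with one parameter per leaf. Let every mode be a copy of $V^+\oplus V^-$ with an orthonormal basis $a,b,u_1,\dots,u_M$. Here $a\in V^+$, $b\in V^-$, and each $u_g$ lies in $V^+$ or in $V^-$. For $x\in[0,1]^N$ put $y_n=1-x_n$ and $z_n=\sqrt{x_n}\,a+\sqrt{y_n}\,b$. Let $P_x$ be the orthogonal projection onto
\[
\bigotimes_{n=1}^N\spn\{z_n,u_1,\dots,u_M\}.
\]
Let $\cN_x(\rho)$ be the set of tensors in this space that have rank at most $\rho$ at every inner edge.

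\begin{proposition}\label{prop:pin}
Let $\T$ have no free leaves. Suppose that $T$ is block diagonal and that, for some $x^*\in[0,1]^N$,
\begin{equation}\label{eq:gap}
\dist(T,\cN_{x^*}(\rho))<\dist(T,\cN_x(\rho))\qquad\text{for all }x\in\{0,1\}^N .
\end{equation}
Put $R_e=MN+\rho$ for the inner edges and $R_e=MN+1$ for the other edges. After $M(N-1)$ basis vectors are added to each mode, there is a block diagonal tensor with no block diagonal best approximation in $\cM(\T,R)$.
\end{proposition}

\begin{proof}
For each pair $(g,n)\in[M]\times[N]$, add a new basis vector $h_{g,n}$ to every mode other than $n$, in the same part of the grading as $u_g$. Let $B$ be the sum, over all pairs, of the elementary tensor with factor $u_g$ in mode $n$ and factor $h_{g,n}$ in the other modes. Then $B$ is block diagonal. In each mode its $MN$ terms use every basis vector other than $a$ and $b$ exactly once. So every unfolding of $B$ has exactly $MN$ non-zero entries, all equal to one, in distinct rows and columns. We call these the pivot rows and columns.

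Let $X^*\in\cN_{x^*}(\rho)$ be nearest to $T$. Then $X^*+KB\in\cM(\T,R)$ for all $K>0$. We claim that $T+KB$ has no block diagonal best approximation when $K$ is large. Otherwise there are such approximations $Y_K+KB$ along a sequence $K\to\infty$, and they satisfy $\|T-Y_K\|\le\|T-X^*\|$. After passing to a subsequence, $Y_K$ converges to a block diagonal tensor $Y_\infty$.

Fix an edge $e$, and list the pivot rows and columns first. The unfolding of $Y_K+KB$ is
\[
\begin{pmatrix}KI+Y_{11}&Y_{12}\\Y_{21}&Y_{22}\end{pmatrix},
\]
where the blocks $Y_{ij}$ stay bounded. For large $K$, the Schur complement $Y_{22}-Y_{21}(KI+Y_{11})^{-1}Y_{12}$ has rank at most $R_e-MN$. It converges to the submatrix of the unfolding of $Y_\infty$ on the non-pivot rows and columns, which therefore obeys the same rank bound.

Let $Y$ be the restriction of $Y_\infty$ to the original basis vectors. It is block diagonal, and $\|T-Y\|\le\|T-X^*\|$. An inner edge has at least two leaves on each side, so all its pivot rows and columns involve a new vector. Hence $\rank_e(Y)\le\rho$ at every inner edge. In the mode-$n$ unfolding, all pivot columns involve a new vector, and $a,b$ are not pivot rows. So the rows $a$ and $b$ of the mode-$n$ unfolding of $Y$ are linearly dependent. Their supports are disjoint, because $Y$ is block diagonal, and so one of them is zero. Thus $Y\in\cN_x(\rho)$ for some $x\in\{0,1\}^N$, contradicting \eqref{eq:gap}.
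\end{proof}

We now construct a tensor satisfying \eqref{eq:gap}. At a fractional point $x$, the projections of $a^{\otimes N}$ and $b^{\otimes N}$ reinforce each other. In the Tucker format this gain cannot outweigh the rewards at $x=(1,\dots,1)$ and $x=(0,\dots,0)$. We will use the inner rank bounds to cancel those rewards.

\begin{proposition}\label{prop:neg}
Suppose that $\T$ has no free leaves and that every inner node is adjacent to at most two leaves. Then for some $M$ there are a block diagonal tensor $T$ and a point $x^*$ satisfying \eqref{eq:gap} with $\rho=M+1$.
\end{proposition}

\begin{proof}
Let $q$ be the number of inner edges. The tree is not a star, so $q\ge1$. Partition the leaves into sets $\Lambda^+$ and $\Lambda^-$ so that any two leaves with a common neighbor lie in different sets. Each side of an inner edge contains an end node of the tree of inner nodes, and such a node is adjacent to exactly two leaves. We therefore have the following.
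\begin{itemize}
\item[(a)] Each side of each inner edge meets both $\Lambda^+$ and $\Lambda^-$. In particular $|\Lambda^\pm|\ge2$.
\item[(b)] Any two leaves of $\Lambda^+$, or of $\Lambda^-$, are separated by an inner edge.
\end{itemize}
Write $x_S=\prod_{n\in S}x_n$ and $y_S=\prod_{n\in S}y_n$, and define
\[
\phi(x)=\bigl(\sqrt{x_{[N]}}+\sqrt{y_{[N]}}\bigr)^2-x_{\Lambda^+}-y_{\Lambda^-} .
\]
On $\{0,1\}^N$ we have $x_{[N]}y_{[N]}=0$, and hence $\phi\le0$. Now take $x_n=\delta^{1/|\Lambda^+|}$ on $\Lambda^+$ and $y_n=\delta^{1/|\Lambda^-|}$ on $\Lambda^-$. Then
\[
\phi(x)/\delta=\bigl(\sqrt{x_{\Lambda^-}}+\sqrt{y_{\Lambda^+}}\bigr)^2-2\longrightarrow2\qquad(\delta\to0).
\]
Fix $x^*$ with $\phi(x^*)>0$, and fix an integer $\gamma\ge2q$ with
\begin{equation}\label{eq:gamma}
\gamma^2\phi(x^*)>2q^2+4 .
\end{equation}

\emph{Step 1: the tensor.} Each index $g\in[M]$ will have a sign, an integer weight $\lambda_g\ge2q$, and a non-empty support $S_g$ contained in $\Lambda^+$ or in $\Lambda^-$. If the sign is positive, put $u_g\in V^+$ and $d_g=a$. If it is negative, put $u_g\in V^-$ and $d_g=b$. With the factors placed in their respective modes, define
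\[
Z_g=\bigotimes_{n\in S_g}(\lambda_gu_g+d_g)\otimes\bigotimes_{n\notin S_g}u_g,\qquad
D_g=\bigotimes_{n\in S_g}d_g\otimes\bigotimes_{n\notin S_g}u_g,
\]
except that $D_g=0$ when $|S_g|=1$. Put
\[
Z=\gamma\bigl(a^{\otimes N}+b^{\otimes N}\bigr)+\sum_gZ_g,\qquad D=\sum_gD_g,\qquad T=Z-D .
\]
The tensor $T$ is block diagonal. Since $P_x(a^{\otimes N}+b^{\otimes N})$ is a multiple of $\bigotimes_nz_n$, the tensor $P_xZ$ is a sum of at most $M+1$ elementary tensors. So $P_xZ\in\cN_x(M+1)$.

By (a), each side of each inner edge contains a mode outside $S_g$. In that mode $Z_g$ and $D_g$ have the factor $u_g$, which occurs in no other term. It follows that, in the unfolding at any inner edge, the row and column spaces belonging to $g$ are orthogonal to those belonging to the other indices and to $a^{\otimes N}$ and $b^{\otimes N}$. This remains true after applying $P_x$. Hence
\begin{align*}
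\Phi(x):=\|T\|^2-\|T-P_xZ\|^2&=\|P_xZ\|^2-2\langle D,P_xZ\rangle\\
&=\gamma^2\bigl(\sqrt{x_{[N]}}+\sqrt{y_{[N]}}\bigr)^2+\sum_g\Phi_g(x).
\end{align*}
Here a positive index with support $\{n\}$ contributes $\Phi_g=\lambda_g^2+x_n$. A positive index with $|S_g|\ge2$ contributes
\begin{equation}\label{eq:phig}
\Phi_g=\prod_{n\in S_g}(\lambda_g^2+x_n)-2x_{S_g}=-x_{S_g}+\sum_{S\subsetneq S_g}\lambda_g^{2|S_g\setminus S|}\,x_S .
\end{equation}
For negative indices, $x$ is replaced by $y$.

\emph{Step 2: choice of the indices.} We add the indices in rounds. In the first round, add $\gamma^2$ positive indices with support $\Lambda^+$. Then run one round for each $j=|\Lambda^+|-1,\dots,2$. In that round, for each $S\subset\Lambda^+$ of size $j$, add as many positive indices with support $S$ as the current coefficient of $x_S$ in $\sum_g\Phi_g$. By \eqref{eq:phig} this coefficient is a non-negative integer, and the round cancels it without changing any coefficient of higher degree. The number of indices in a round depends only on the earlier rounds. So in every round, including the first, we can choose the weights so large that the round contributes at most $1/N$ to $\sum_g\lambda_g^{-2}$.

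Do the same with negative indices on $\Lambda^-$, in the variables $y_n$. There are $N-2$ rounds in all, so
\begin{equation}\label{eq:weights}
\sum_{g:\,|S_g|\ge2}\lambda_g^{-2}\le1 .
\end{equation}
At this point, for some non-negative integers $\mu_n$,
\[
\sum_g\Phi_g=\text{const}-\gamma^2x_{\Lambda^+}-\gamma^2y_{\Lambda^-}+\sum_{n\in\Lambda^+}\mu_nx_n+\sum_{n\in\Lambda^-}\mu_ny_n .
\]
Finally, for each $n$ add $\mu_n$ indices with support $\{n\}$ and weight $2q$. Take them negative if $n\in\Lambda^+$ and positive if $n\in\Lambda^-$. Since $x_n+y_n=1$, we obtain, for a constant $C$,
\begin{equation}\label{eq:Phi}
\Phi(x)=C+\gamma^2\phi(x).
\end{equation}

\emph{Step 3: at the vertices, $P_xZ$ is nearly optimal.} Let $x\in\{0,1\}^N$ and $Y\in\cN_x(M+1)$, and put $\Delta=Y-P_xZ$. Since $P_x\Delta=\Delta$ and $P_x(T-P_xZ)=-P_xD$,
\begin{equation}\label{eq:expand}
\|T-Y\|^2=\|T-P_xZ\|^2+\|\Delta\|^2+2\re\langle P_xD,\Delta\rangle .
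\end{equation}
Each $P_xD_g$ equals $D_g$ or $0$. Consider an index with $P_xD_g\ne0$. Then $P_xZ_g=Z_g$, and by (b) there is an inner edge $e(g)$ with elements of $S_g$ on both sides. Across this edge write $Z_g=\xi\otimes\eta$ and $D_g=\xi'\otimes\eta'$, by grouping the factors. Here $\xi'$ and $\eta'$ are unit vectors, $\langle\xi,\xi'\rangle=\langle\eta,\eta'\rangle=1$, and $\|\xi\|,\|\eta\|\ge\lambda_g$. Let $\widetilde D_g$ be the orthogonal projection of $D_g$ onto $\xi^\perp\otimes\eta^\perp$. It has rank one at $e(g)$ and norm at most one, and
\[
\|D_g-\widetilde D_g\|^2=1-(1-\|\xi\|^{-2})(1-\|\eta\|^{-2})\le2\lambda_g^{-2}.
\]
Moreover $\widetilde D_g$ involves only $u_g$ and $d_g$, and it has the factor $u_g$ in every mode outside $S_g$. So the orthogonality noted in Step 1 applies to it too. Put $D^e=\sum_{e(g)=e}\widetilde D_g$ and $D^\circ=P_xD-\sum_eD^e$. By \eqref{eq:weights}, $\|D^\circ\|^2\le2$.

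Fix an inner edge $e$. At $e$, the unfolding of $P_xZ-2qD^e$ is a sum of rank-one matrices with pairwise orthogonal row spaces and pairwise orthogonal column spaces. Its non-zero singular values are therefore of two kinds. There are $M$ or $M+1$ that come from $P_xZ$, and each is at least $2q$. The others are the numbers $2q\|\widetilde D_g\|\le2q$ with $e(g)=e$. A truncation to rank $M+1$ may be taken to keep all those of the first kind and at most one of the second. Since $\rank_e(Y)\le M+1$, the Eckart--Young theorem gives
\[
\|\Delta+2qD^e\|^2\ge4q^2\bigl(\|D^e\|^2-1\bigr),
\]
that is, $\|\Delta\|^2+4q\re\langle D^e,\Delta\rangle\ge-4q^2$. Summing over the $q$ inner edges and dividing by $2q$ yields
\[
\tfrac12\|\Delta\|^2+2\re\Bigl\langle\sum_eD^e,\Delta\Bigr\rangle\ge-2q^2 .
\]
Also $\tfrac12\|\Delta\|^2+2\re\langle D^\circ,\Delta\rangle\ge-2\|D^\circ\|^2\ge-4$. Insert both inequalities in \eqref{eq:expand}, and use \eqref{eq:Phi} and $\phi(x)\le0$. This gives
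\[
\dist(T,\cN_x(M+1))^2\ge\|T\|^2-C-2q^2-4 .
\]
On the other hand,
\[
\dist(T,\cN_{x^*}(M+1))^2\le\|T-P_{x^*}Z\|^2=\|T\|^2-C-\gamma^2\phi(x^*).
\]
Now \eqref{eq:gap} follows from \eqref{eq:gamma}.
\end{proof}

\begin{theorem}[Classification of tree formats]\label{thm:tree}
Let $\T$ be a tree format with $N\ge3$ leaves, let $p\ge2$, and let $L=cW$. The following are equivalent.

{\rm(i)} For all sizes $I_n$, all $\cA\in\C_p^{I_1\times\cdots\times I_N}$ and all bounds $R$, the tensor $\bc(\cA)$ has a block circulant best approximation in $\cM(\T,R)$.

{\rm(ii)} $\T$ percolates.

When these hold, the best approximation is unique for almost every $\cA$ of each size. In particular, {\rm(i)} holds for the Tucker and tensor train formats, and fails for every binary hierarchical Tucker format with $N\ge4$.
\end{theorem}

\begin{proof}
That (ii) implies (i) follows from Propositions~\ref{prop:bc} and~\ref{prop:pos}. The set $\cM(\T,R)$ is closed and semialgebraic, so the proof of Theorem~\ref{thm:tucker}(iii) gives the uniqueness statement.

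Suppose that $\T$ does not percolate. Take a connected component of the set of nodes that never become active. Contract each branch attached to this component to a single non-free leaf, and call the resulting format $\T'$. Let $S_1,\dots,S_d$ be the leaf sets of these branches. A node of the component has at most two active neighbors and is not adjacent to a free leaf of $\T$. So $\T'$ satisfies the hypotheses of Proposition~\ref{prop:neg}, and every edge of $\T'$ is bounded in $\T$. By Propositions~\ref{prop:neg} and~\ref{prop:pin}, there are bounds $R'$ and a tensor $T'\in V_1'\otimes\cdots\otimes V_d'$, block diagonal with two blocks, that has no block diagonal best approximation in $\cM(\T',R')$.

For sufficiently large $I_1,\dots,I_N$, choose isometries $J_j:V_j'\to V_{S_j}$ that map the two parts of $V_j'$ into $V_{S_j}^1$ and $V_{S_j}^2$ respectively. Put $J=\bigotimes_jJ_j$. Then $JT'$ is block diagonal, so it equals $\bc(\cA)$ for some $\cA$. Extend $R'$ to bounds $R$ on $\T$ by making the remaining bounds so large that they impose nothing. The map $J$ sends $\cM(\T',R')$ into $\cM(\T,R)$. The map $J^H$ sends $\cM(\T,R)$ into $\cM(\T',R')$ and preserves block diagonality. If $X$ were a block circulant best approximation of $JT'$, then for every $X'\in\cM(\T',R')$ we would have
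\[
\|T'-J^HX\|\le\|JT'-X\|\le\|JT'-JX'\|=\|T'-X'\| .
\]
So $J^HX$ would be a block diagonal best approximation of $T'$, a contradiction.
\end{proof}

\section{Computational Complexity}\label{sec:comp}

The proof of Proposition~\ref{prop:round} is an algorithm. Its input is $\cA$ and arbitrary orthonormal factor matrices of sizes $pI_n\times R_n$, for example those returned by higher-order orthogonal iteration \cite{DDV2}. After passing to the transform domain, it performs the following steps for $k=1,\dots,p-1$.
\begin{enumerate}
\item Compute the bases \eqref{eq:cs} of the current subspaces, separating frequency $k$ from the later frequencies.
\item Compute the coefficients $f_{\mathbf i}$ and $g_{\mathbf i}$ from the slices $\widehat\cA_k,\dots,\widehat\cA_p$.
\item Choose the best of the at most $1+\sum_nR_n$ different roundings. Keep its part at frequency $k$, and continue with the remaining part.
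\end{enumerate}
The output is a tubal approximation with the same total ranks and no larger error. Let $Q$ be the largest of the numbers $I_n$ and $R_n$, and count an eigendecomposition of order $r$ as $O(r^3)$ flops. The three steps cost $O(NpQ^3)$, $O(NpQ^{N+1})$ and $O(NQ^{N+1})$ flops. For $N\ge3$ the total, including the transforms, is $O(Np^2Q^{N+1})$. The tensor $\bc(\cA)$ is never formed.

Formula \eqref{eq:add} also reduces the global problem to problems whose size does not depend on $p$. Let $\beta_k(r)$ be the least squared error on the first $k$ slices with total ranks $r$. Put $\beta_0(0)=0$ and $\beta_0(r)=\infty$ for $r\ne0$. Then
\[
\beta_k(r)=\min_{0\le s_n\le\min(r_n,I_n)}\bigl\{\beta_{k-1}(r-s)+\err(\widehat\cA_k;s)^2\bigr\},
\]
and $\beta_p(R)=\err(\bc(\cA);R)^2$. This requires at most $p\prod_n(I_n+1)$ Tucker problems of size $I_1\times\cdots\times I_N$, and $O\bigl(p\prod_n(I_n+1)(R_n+1)\bigr)$ additions and comparisons. The latter count is $O(p^{N+1})$ for fixed $N$ and $I_n$. The small problems are NP-hard when the $I_n$ grow \cite{HL}. If each of them is solved within a factor $\alpha$, the same recursion gives an approximation of $\bc(\cA)$ within a factor $\alpha$ of the unstructured optimum.

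\section{Examples}\label{sec:ex}

All the computations below are exact.

\begin{example}[Two modes do not suffice for rounding]
Let $V_1=\spn\{a_1,a_2\}\oplus\spn\{b\}$ and $V_2=\spn\{a\}\oplus\spn\{b_1,b_2\}$, with orthonormal bases as shown. Let $h_1,h_2,h_3$ be orthonormal in $V_0$, and put
\[
T=a_1\otimes a\otimes h_1+(a_2\otimes a+b\otimes b_2)\otimes h_2+b\otimes b_1\otimes h_3 .
\]
For split subspaces $F_n$ whose parts have dimensions $r_n^\pm$, we have $\|P_{F_1}P_{F_2}T\|^2=r_1^+r_2^++r_1^-r_2^-$. This is at most $2$ when $\dim F_1=\dim F_2=2$. However, the subspaces
\[
E_1=\spn\Bigl\{a_1,\tfrac12a_2+\tfrac{\sqrt3}2b\Bigr\},\qquad E_2=\spn\Bigl\{b_1,\tfrac{\sqrt3}2a+\tfrac12b_2\Bigr\}
\]
give $3/4$ from each of the three terms, and so $9/4$ in total. Thus the hypothesis of Proposition~\ref{prop:round} cannot be dropped.
\end{example}

\begin{example}[A small hierarchical Tucker counterexample]
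Let $N=4$, with no free leaves and one inner edge separating $\{1,2\}$ from $\{3,4\}$. Let $V^+$ have the orthonormal basis $a,u,v$, and let $V^-$ have the orthonormal basis $b,u',v'$. We write tensor products by juxtaposition and mark the inner edge with a bar. Put
\[
T^+=aa|aa+3\,uu|uu+2\,ua|uu+2\,uu|ua+2\,(v+a)v|vu+2\,vu|(v+a)v .
\]
Obtain $T^-$ from $T^+$ by exchanging modes $1$ and $2$, exchanging modes $3$ and $4$, and replacing $a,u,v$ by $b,u',v'$. Let $T=T^++T^-$, and let $u,v,u',v'$ play the role of the $u_g$.

At the inner edge, the unfolding of $P_xT$ is a direct sum of the scalar $\theta=\sqrt{x_{[4]}}+\sqrt{y_{[4]}}$, the two matrices
\[
\begin{pmatrix}3&2\sqrt{x_4}\\2\sqrt{x_2}&0\end{pmatrix},\qquad\begin{pmatrix}3&2\sqrt{y_3}\\2\sqrt{y_1}&0\end{pmatrix},
\]
and four single rows or columns with squared norms $4+4x_1$, $4+4x_3$, $4+4y_2$ and $4+4y_4$. Hence $\|P_xT\|^2=50+\theta^2$. Let $\kappa(x)$ be the sum of the seven largest squared singular values, so that $\dist(T,\cN_x(7))^2=\|T\|^2-\kappa(x)$.

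At a non-constant $x\in\{0,1\}^4$ we have $\theta=0$, so $\kappa(x)\le50$. At the two constant vertices the non-zero singular values are $4,3,\sqrt8,\sqrt8,2,2,1,1$, so $\kappa(x)=50$. Now take $x_2=x_4=y_1=y_3=\varepsilon=1/25$. Then $\theta=2\varepsilon(1-\varepsilon)$. Each $2\times2$ block has determinant $-4\varepsilon$ and largest singular value at least $3$, so its other singular value is at most $4\varepsilon/3$. Discarding these two of the nine singular values gives
\[
\kappa(x)\ge50+4\varepsilon^2\Bigl((1-\varepsilon)^2-\frac89\Bigr)>50 .
\]
Proposition~\ref{prop:pin} applies with $M=4$ and $\rho=7$, and adds six vectors to each part of each mode. We obtain $\cA\in\C_2^{9\times9\times9\times9}$ such that no best approximation of $\bc(\cA)$ with leaf ranks at most $17$ and inner rank at most $23$ is block circulant.
\end{example}

\begin{example}[Real approximations and the DFT]\label{ex:real}
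Let $L$ be the DFT, let $p=N=3$ and $I_1=I_2=I_3=1$, and let the single tube of $\cA$ be $(2,-1,-1)$. A non-zero real block circulant tensor of multilinear rank $(1,1,1)$ uses exactly one frequency. By conjugate symmetry this is the zero frequency, so the tensor is constant and is orthogonal to $\bc(\cA)$. Keeping a single entry of $\bc(\cA)$ gives a better real approximation of the same rank. This explains the restriction in Remark~\ref{rem:real}.
\end{example}

\section{Conclusions}\label{sec:con}

For matrices, the SVD shows that a block circulant structure survives best low-rank approximation. Over $\C$ and for $L=cW$, we have shown that this remains true for the Tucker model underlying Hot-SVD, although truncation no longer produces the optimum. Among tree formats it remains true exactly for those that percolate. The threshold three in that condition is the number of modes needed in Proposition~\ref{prop:scalar}. Our counterexamples show that tubal factors can be strictly worse in the other formats, but they do not determine how much worse. Finding the largest possible error ratio for a given tree is left open.

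\end{document}
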